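# MINIMAX ALLOCATION AND THE COST OF AN UNCERTAIN HORIZON

Claude

*Autonomous unpublished manuscript*

Bather (1985) introduced two constants for the $k$-armed bandit problem, one for a known and one for an unknown number of trials, and proposed their ratio as a measure of what it costs not to know the horizon. We prove that this cost appears even when the uncertainty is slight. For every fixed $k\ge2$, no allocation rule for Bernoulli trials can be asymptotically minimax at both of the horizons $T$ and $\rho T$, when the fixed ratio $\rho>1$ is close enough to 1. We also identify Bather's constants as limits for Bernoulli trials and deduce that their ratio exceeds 1 for every $k\ge 2$. The constants themselves are not evaluated, and the gaps obtained depend on $k$.

## 1. Introduction

**1.1. Two constants.** There are $k\ge2$ treatments, or arms, with unknown success probabilities $p=(p_1,\dots,p_k)$. A rule $\Delta$ selects a treatment for each trial in the light of the earlier results, and it may randomise. If $R$ is the number of successes in $T$ trials, the expected successes lost are
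$$L_\Delta(p,T)=T\max_i p_i-\mathbb E_\Delta R .$$
We write
$$M_\Delta(T)=\sup_{p\in[0,1]^k}L_\Delta(p,T),\qquad M(T)=\inf_\Delta M_\Delta(T).$$

In Section 4 of his lectures, Bather (1985) replaced the trials by Brownian motions with unknown drifts; see also Bather (1981). In that model the minimax loss is $\mathscr M(1)\sqrt T$. Among procedures that are invariant under changes of scale, and so make no reference to the horizon, it is $\mathscr M^I(1)\sqrt T$. He left open whether $M(T)/\sqrt T$ converges to $\mathscr M(1)$ and what the ratio $\mathscr M^I(1)/\mathscr M(1)$ is. He also doubted that a minimax procedure for one horizon would remain minimax for a shorter one.

Bather did not specify his class of continuous-time procedures. Section 2 defines both constants using all non-anticipating procedures, randomised or not.

**1.2. Results.** The main theorem concerns an experimenter who knows that the horizon takes one of two nearby values.

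**THEOREM 1.** *For each $k\ge2$ there is a number $\rho_k>1$ with the following property. Given $\rho\in(1,\rho_k]$, there is a constant $c=c(k,\rho)>0$ such that, for all sufficiently large $T$, every rule $\Delta$ satisfies*
$$\max\left\{\frac{M_\Delta(T)}{M(T)},\ \frac{M_\Delta(\lfloor\rho T\rfloor)}{M(\lfloor\rho T\rfloor)}\right\}\ge 1+c .$$

The rule may depend on both $T$ and $\rho$. Thus, knowing the horizon to within one per cent, or any other fixed percentage, is not enough to attain the minimax constant.

**THEOREM 2.** *Fix $k\ge2$.*

(a) *$M(T)/\sqrt T\to\mathscr M(1)$ as $T\to\infty$.*

(b) *The infimum over rules $\Delta$ of $\limsup_{T\to\infty}M_\Delta(T)/\sqrt T$ is attained and equals $\mathscr M^I(1)$.*

(c) *$1<\mathscr M^I(1)/\mathscr M(1)\le 4/\log5$.*

(d) *Given $\varepsilon>0$, there is a constant $c>0$ such that, for all sufficiently large $N$ and every rule $\Delta$, the inequality $M_\Delta(T)\le(1+c)M(T)$ holds for at most $\varepsilon N$ of the horizons $T\le N$.*

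**1.3. Earlier work.** Vogel (1960), Fabius and van Zwet (1970) and Bather bounded $M(T)/\sqrt T$ for two arms. Kolnogorov (2018, 2020) described the two-armed limit by a differential equation, using symmetric priors that are flat in the common level of the arms. Diffusion limits with several arms were developed by Kuang and Wager (2024) and, for Bayes and minimax risks under local alternatives, by Adusumilli (2025). Parts (a) and (b) of Theorem 2 are obtained by methods of this familiar kind.

By the usual coarser standards, the horizon need not be known. The bound $M(T)\le49\sqrt{kT}$ of Audibert and Bubeck (2009) is matched in order by a rule that ignores $T$ (Degenne and Perchet, 2016). For fixed $p$, the optimal logarithmic loss can also be attained without it (Lai and Robbins, 1985).

The closest separation results concern other problems. For adversarial prediction with two experts, Luo and Schapire (2014) showed that an unknown horizon raises the minimax constant, and Harvey, Liaw, Perkins and Randhawa (2020) found the new constant. Salomon and Audibert (2011) showed that knowledge of the horizon affects the tails of the bandit loss.

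**1.4. The argument.** We have no formula for the minimax procedures or their least favourable priors. For two arms, symmetry at least identifies the arm with the larger posterior mean, but for $k\ge3$ even that depends on the prior. The proof therefore uses only qualitative properties.

We examine states in which arm 1 has had most of the observations and all the posterior means are nearly equal. A procedure that is minimax for the earlier horizon must sometimes use arm 1 in such a state, just before that horizon. A procedure that is minimax for the later horizon never does so, because the other arms supply the same information in less time.

Sections 2 and 3 prepare for these two statements, which are proved in Section 4. Section 5 returns to Bernoulli trials.

## 2. The diffusion model

**2.1. Procedures.** It is convenient to give the noise unit variance. Consider continuous paths $(y(t),s(t))$ in $\mathbb R^k\times\mathbb R^k$, starting at zero, with each $s_i$ non-decreasing and $\sum s_i(t)=t$. Here $s_i$ is the time spent on arm $i$ and $y_i$ is its accumulated reward. For $\mu\in\mathbb R^k$, put
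$$\Lambda_\mu(t)=\exp\Big\{\mu\cdot y(t)-\tfrac12\sum\mu_i^2s_i(t)\Big\}.$$

A *procedure* is a distribution $P$ on paths under which every $\Lambda_\mu$ is a martingale. Equivalently, the $y_i$ are orthogonal continuous martingales with brackets $s_i$. The law $P$ describes the experiment when all the drifts vanish. For drifts $\mu$, the law $P_\mu$ has density $\Lambda_\mu(t)$ up to time $t$. The loss is
$$\mathscr L_P(\mu,T)=\mathbb E_P\big[\Lambda_\mu(T)\{T\max_i\mu_i-\mu\cdot s(T)\}\big].$$

A procedure is *elementary* if, for some $h>0$, it observes a single arm during each successive period of length $h$. The arm is chosen, possibly at random, from the earlier choices and increments.

**LEMMA 1.** *The set of procedures is convex, and compact under weak convergence. The loss is affine in $P$ and jointly continuous in $(P,\mu,T)$. The elementary procedures are dense.*

*Proof.* Convexity is clear. Tightness follows from $\mathbb E|y(t)-y(u)|^4\le C(t-u)^2$. Since $\Lambda_\mu(t)^2\le e^{|\mu|^2t}\Lambda_{2\mu}(t)$, the likelihood ratios are uniformly integrable for bounded $\mu$ and $t$. Hence the martingale property and the loss pass to weak limits.

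Density follows from the usual approximation of relaxed controls (compare Kushner and Dupuis, 2001). Write $\psi=ds/dt$. On an extended space, $y_i=\int\sqrt{\psi_i}\,dB_i$ for a Brownian motion $B$. On each interval $[l/n,(l+1)/n)$, let $\psi^n$ be the average of $\psi$ over the preceding interval, rounded to a probability vector whose entries are multiples of $1/n$. Choose any such vector for $l=0$. Then $\psi^n\to\psi$ almost everywhere, so the corresponding integrals $(y^n,s^n)$ converge to $(y,s)$, locally uniformly in probability.

Given the earlier values of $\psi^n$, the earlier increments of $y^n$ and the current $\psi^n$, the next increment is centred normal with covariance $\operatorname{diag}(\psi^n)/n$. An elementary procedure with $h=n^{-2}$ can therefore draw each $\psi^n$ from its conditional distribution and give $n\psi^n_i$ periods to arm $i$. It has the law of $(y^n,s^n)$ at the times $l/n$. By tightness, it converges to $P$. ∎

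**2.2. Invariance.** Define
$$V_k=\min_P\sup_\mu\mathscr L_P(\mu,1).$$
The minimum exists by Lemma 1. It is finite by the bound of Audibert and Bubeck and Lemma 10 below, whose proof is independent of the intervening sections. Let $e_i$ denote the coordinate vectors. For $k\ge2$,
$$\mathscr L_P(e_1,1)+\mathscr L_P(e_2,1)\ge\mathbb E_P\min\{\Lambda_{e_1}(1),\Lambda_{e_2}(1)\}>0,$$
so $V_k>0$. Of course, $V_1=0$.

For $c>0$, the law of $(c^{-1}y(c^2t),c^{-2}s(c^2t))$ is a procedure with loss $c^{-1}\mathscr L_P(\mu/c,c^2T)$. Thus $P$ is *minimax for $T$* precisely when $\mathscr L_P(\mu,T)\le V_k\sqrt T$ for all $\mu$.

Let $V_k^I$ be defined like $V_k$, using only procedures fixed by all these changes of scale. The noise in Bather's model has variance $\frac14$, so his constants are
$$\mathscr M(1)=\tfrac12V_k,\qquad \mathscr M^I(1)=\tfrac12V_k^I .$$

We use the Hunt–Stein argument in the form of the Markov–Kakutani theorem: commuting continuous affine maps of a non-empty compact convex set into itself have a common fixed point. Applied to the changes of scale, it gives
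$$V_k^I=\min_P\sup_{\mu,T}\mathscr L_P(\mu,T)/\sqrt T. \tag{2.1}$$

There is a second group of transformations. Write $\mathbf 1=(1,\dots,1)$. The law of $(y-as,s)$ under $P_{a\mathbf 1}$ is a procedure with loss $\mathscr L_P(\mu+a\mathbf 1,T)$. Call $P$ *shift-invariant* if it is fixed by all these maps. By the same theorem, if some procedure is minimax for a given set of horizons, then so is some shift-invariant procedure.

The central result is the following.

**THEOREM 3.** *For each $k\ge2$ there is a number $\rho_k>1$ such that no procedure is minimax for two horizons $T_1,T_2$ with $1<T_2/T_1\le\rho_k$.*

Adding together the last two coordinates of $y$, and those of $s$, turns $P$ into a procedure for $k-1$ arms with loss $\mathscr L_P((\mu_1,\dots,\mu_{k-1},\mu_{k-1}),T)$. Hence $V_{k-1}\le V_k$. If equality holds, this operation preserves minimax horizons, and Theorem 3 for $k$ follows from the case $k-1$. Since $V_1<V_2$, it is enough to prove the theorem under the assumption
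$$V_{k-1}<V_k, \tag{2.2}$$
which will be in force in Sections 3 and 4.

**2.3. Removing the common level.** Let $H=\{z\in\mathbb R^k:\sum z_i=0\}$. For $t=\sum s_i>0$, define
$$b_i(s)=e_i-s/t,\qquad A(s)=\operatorname{diag}(s)-ss^\top/t .$$
Direct calculation gives
$$\partial A/\partial s_i=b_ib_i^\top,\qquad \sum s_ib_i=0,\qquad \mu^\top A\mu=\min_a\sum s_i(\mu_i-a)^2. \tag{2.3}$$
For a *state* $x=(z,s)$ with $z\in H$, put
$$\ell_\mu(x)=\exp\{\mu\cdot z-\tfrac12\mu^\top A(s)\mu\}.$$

A *control* consists of a filtration $(\mathcal G_t)$, a $k$-dimensional Brownian motion $B$ for that filtration, and a progressively measurable probability vector $\psi(t)$. Its state $x(t)$ starts at zero and evolves by
$$ds_i=\psi_i\,dt,\qquad dz=\sum_ib_i(s)\sqrt{\psi_i}\,dB_i. \tag{2.4}$$
By (2.3), $z$ has bracket $A(s)$, and each $\ell_\mu(x(t))$ is a martingale. The loss of the control is defined as
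$$\mathscr L(\mu,T)=\mathbb E\big[\ell_\mu(x(T))\{T\max_i\mu_i-\mu\cdot s(T)\}\big].$$
It is unchanged when a multiple of $\mathbf 1$ is added to $\mu$.

**LEMMA 2.** *Every shift-invariant procedure has the loss function of a control. Conversely, for every control there is a procedure with the same loss function and the same law of $s$.*

*Proof.* Let $P$ be shift-invariant. Put $Y=\sum y_i$ and $z=y-sY/t$, and let $(\mathcal G_t)$ be generated by $(z,s)$. Shifts do not alter $(z,s)$. Hence, for bounded $\mathcal G_t$-measurable $X$,
$$\mathbb E[Xe^{aY(t)-a^2t/2}]=\mathbb EX\qquad\text{for all }a.$$
Thus $Y(t)$ is $N(0,t)$ and independent of $\mathcal G_t$. With $\bar\mu(t)=\mu\cdot s(t)/t$, we have
$$\Lambda_\mu(t)=\ell_\mu(x(t))\exp\{\bar\mu Y-\tfrac12t\bar\mu^2\}. \tag{2.5}$$
It follows that $\ell_\mu(x(t))=\mathbb E[\Lambda_\mu(t)\mid\mathcal G_t]$ is a martingale for every $\mu$. So $z$ is a martingale with bracket $A(s)$, and it has the representation (2.4) on an extended space. The losses agree.

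The converse uses a classical transformation of Brownian motion (see Jeulin and Yor, 1990). Given a control, $\beta=\sum\int\sqrt{\psi_i}\,dB_i$ is a Brownian motion. Set
$$\hat\mu(t)=-\int_t^\infty v^{-1}d\beta(v),\qquad y=z+\hat\mu s .$$
Then $\hat\mu(t)$ is $N(0,1/t)$ and independent of $\mathcal G_t$. The process $Y=t\hat\mu$ has the law of a Brownian motion, so $y$ is continuous at zero. The fields $\mathcal H_t=\mathcal G_t\vee\sigma(\hat\mu(t))$ increase with $t$, and (2.5) holds.

Consider the measure with density $\Lambda_\mu(t)$. By (2.5), it has density $\ell_\mu(x(t))$ on $\mathcal G_t$, and it makes $\hat\mu(t)-\bar\mu(t)$ an $N(0,1/t)$ variable independent of $\mathcal G_t$. Since $\sum\psi_i\,b_i\cdot\mu\,dv=v\,d\bar\mu$, Girsanov's theorem shows that $\tilde\beta=\beta-\int v\,d\bar\mu$ is a $\mathcal G$-Brownian motion up to time $t$. For $u<t$, therefore,
$$\hat\mu(u)-\bar\mu(u)=\hat\mu(t)-\bar\mu(t)-\int_u^tv^{-1}d\tilde\beta(v)$$
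is $N(0,1/u)$ and independent of $\mathcal G_u$. The measure thus has density $\Lambda_\mu(u)$ on $\mathcal H_u$. Hence $\Lambda_\mu$ is a martingale, and the law of $(y,s)$ is the required procedure. ∎

## 3. Bayes properties of minimax procedures

**3.1. A least favourable measure.** The parameter space is not compact, and we allow part of the least favourable distribution to escape to infinity. It is enough that some mass remains.

**LEMMA 3.** *There is a finite non-zero measure $\pi$ on $H\setminus\{0\}$, symmetric under permutations of the arms, with the following property. Let $g$ be continuous on $H$ and vanish at $0$ and at infinity. If some procedure satisfies $\mathscr L_P(\mu+a\mathbf 1,1)\le V_k+g(\mu)$ for all $\mu\in H$ and all real $a$, then $\int g\,d\pi\ge0$.*

*Proof.* Let $\bar H$ be the one-point compactification of $H$. Let $\mathcal D$ consist of the functions $f\in C(\bar H)$ for which some procedure satisfies $\mathscr L_P(\mu+a\mathbf 1,1)\le f(\mu)$ for all $\mu\in H$ and all $a$. This set is non-empty, convex and disjoint from the open convex set $\{f:\max f<V_k\}$. Separation gives a probability measure $\bar\pi$ on $\bar H$ with $\int f\,d\bar\pi\ge V_k$ on $\mathcal D$. We may average it over permutations.

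Let $\pi$ be its restriction to $H\setminus\{0\}$. To show that $\pi\ne0$, it suffices to find $f\in\mathcal D$ with $f(0)<V_k$ and $f(\infty)<V_k$.

Write $d(\mu)=\max\mu_i-\min\mu_i$, and fix $q>0$. Observe all the arms at equal rates until $d(y)=q$. Then discard the arm with the smallest $y_i$, and start afresh with a procedure for the other $k-1$ arms that is minimax for horizon 1.

Let $\sigma$ be the time given to each arm in the first stage. Wald's identity gives $(\max_j\mu_j-\mu_i)\mathbb E_\mu\sigma\le q$ for every $i$. The loss is therefore at most
$$kq+V_{k-1}+\gamma w,$$
where $\gamma$ is the gap between the two largest drifts and $w$ is the probability of discarding a specified best arm. That event requires another arm to get $q$ ahead of it. Hence, for every $h>0$,
$$w\le ke^{-q\gamma},\qquad w\le \frac{q}{h\,d(\mu)}+ke^{-q^2/4h}.$$
The second bound shows that $w\to0$ as $d(\mu)\to\infty$. The first shows that $\gamma\sqrt w$ is bounded, so $\gamma w\to0$ as well. The loss also never exceeds $d(\mu)$. Thus $\mathcal D$ contains a function with $f(0)=0$ and $f(\infty)=V_{k-1}+2kq$. By (2.2), it remains only to take $q$ small. ∎

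Fix such a measure $\pi$, and let $\pi_T$ be its image under $\mu\mapsto\mu/\sqrt T$. For states with all $s_i>0$, define
$$F^{(T)}(x)=\int\ell_\mu(x)\,\pi_T(d\mu),\qquad G^{(T)}(x)=\nabla_zF^{(T)}(x)=\int\mu\,\ell_\mu(x)\,\pi_T(d\mu).$$
The integrals converge because $A(s)$ is positive definite on $H$. Up to a positive factor, $G=G^{(T)}$ is the vector of centred posterior means. An arm that maximises $G_i$ will be called a *leader*. Since $G\in H$,
$$\max G_i-\min G_i\ \ge\ \max G_i\ \ge\ |G|/k. \tag{3.1}$$

Write $\mathbb E_t$ for expectation given $\mathcal G_t$. From a state with all $s_i(t)>0$, the process $G(x(u))$ is a martingale under any control. The *conditional reward* up to $T$ is
$$\mathbb E_t\big[G(x(T))\cdot(s(T)-s(t))\big]=\mathbb E_t\int_t^T\psi\cdot G(x(u))\,du. \tag{3.2}$$

**LEMMA 4.** *Suppose a control is minimax for $T$, and a second control, possibly on an extended space, agrees with it up to time $t<T$. Then the conditional reward of the second is at most that of the first, almost surely on the event that all $s_i(t)>0$.*

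*Proof.* Let $E\in\mathcal G_t$ be an event on which $x(t)$ lies in a compact subset of $H\times(0,\infty)^k$. Switch to the second control on $E$, and denote its states by primes. The increase in loss is
$$g(\mu)=\mathbb E\,1_E\big[\ell_\mu(x(T))\,\mu\cdot(s(T)-s(t))-\ell_\mu(x'(T))\,\mu\cdot(s'(T)-s(t))\big].$$
This is continuous, by Lemmas 1 and 2. Also $|g(\mu)|\le2T|\mu|\,\mathbb E[1_E\ell_\mu(x(t))]$, which vanishes at $0$ and at infinity in $H$. Lemma 3 and a change of scale give $\int g\,d\pi_T\ge0$. Since $E$ is arbitrary, the result follows from Fubini's theorem. ∎

**3.2. Unbalanced allocations.** We next locate a compact set of allocations that every minimax control visits.

**LEMMA 5.** *There is a constant $\alpha=\alpha(k)>0$ such that, for any control that is minimax for horizon $1$, the event $\{s_1(1)\ge\frac78,\ \min s_i(1)\ge2\alpha\}$ has positive probability.*

*Proof.* Consider the corresponding procedure, and let $\mu=De_1$ with $D=32V_k$. The bound on the loss gives $P_\mu(s_1(1)<\frac78)\le\frac14$.

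Take $h\le\min(\frac12,D^{-2})$ and $u=2h^{-1/2}$, and let $E_i=\{s_i(1)\le h\}$. Under $\mu'=\mu+ue_i$, arm $i$ is best by at least $h^{-1/2}$. So $P_{\mu'}(E_i)\le2V_k\sqrt h$. Since $\Lambda_\mu^2/\Lambda_{\mu'}=\Lambda_{\mu-ue_i}e^{u^2s_i}$, the Cauchy–Schwarz inequality gives
$$P_\mu(E_i)^2\le2e^4V_k\sqrt h .$$
Choose $h=2\alpha$ so small that $\sum P_\mu(E_i)\le\frac14$. The stated event has positive probability under $P_\mu$, and hence under $P$. ∎

Define
$$\Sigma=\Big\{s:\ \min s_i\ge\alpha,\quad s_1\ge\tfrac34,\quad \sum s_i\le1\Big\}.$$
An allocation that enters $\Sigma$ stays there until time 1.

**3.3. Some estimates.** Suppose that $\min s_i\ge\alpha$, $\sum s_i\le2$ and $1\le T\le2$. By (2.3), $\alpha|\mu|^2\le\mu^\top A\mu\le2|\mu|^2$ on $H$. Thus $F^{(T)}$ is smooth in $(z,s,T)$. Each of its derivatives in $(z,s)$ is bounded by a constant times $e^{|z|^2/\alpha}$.

A continuous martingale whose bracket has trace at most $2\tau$ has Gaussian tails on the scale $\sqrt\tau$. Consequently, there is a number $\tau_0(k)>0$ with the following property. Starting from a compact set of states, over a period of length at most $\tau_0$, the derivative bounds in the Taylor expansions of Section 4 have uniformly bounded conditional second moments.

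The permutations of a non-zero vector in $H$ span $H$ and sum to zero. Hence $\pi\{\mu\cdot w>0\}>0$ for every unit vector $w\in H$, and $\nabla_z^2F^{(T)}$ is positive definite on $H$. From $e^v\ge\frac12(v^+)^2$ and compactness of the unit sphere, we also obtain
$$F^{(1)}(z,s)\ge c|z|^2 \tag{3.3}$$
for some $c>0$. Convexity gives $F^{(1)}(z,s)\le F^{(1)}(0,s)+|z||G^{(1)}(z,s)|$. Therefore the set
$$\{(z,s):s\in\Sigma,\ |G^{(1)}(z,s)|\le1\} \tag{3.4}$$
is compact.

Finally, we need a form of the lemma of Khas'minskii (1959).

**LEMMA 6.** *Let $\theta(u)=\int_0^u\dot\theta$, where $\dot\theta$ is bounded, non-negative, progressively measurable and zero unless the state lies in a set $\mathcal C$. Suppose that, for every $u\in[t,T]$, we have $\mathbb E_u[\theta(T)-\theta(u)]\le\bar\theta$ on $\{x(u)\in\mathcal C\}$. Then $\Theta=\theta(T)-\theta(t)$ satisfies $\mathbb E_t\Theta^n\le n!\,\bar\theta^{\,n}$ on $\{x(t)\in\mathcal C\}$. If $\bar\theta>0$, then $\mathbb E_te^{\Theta/2\bar\theta}\le2$ there.*

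*Proof.* Write $\Theta^n/n!$ as the integral of $\dot\theta(u_1)\cdots\dot\theta(u_n)$ over $t<u_1<\dots<u_n<T$. Condition successively at $u_{n-1},\dots,u_1,t$. ∎

## 4. Two neighbouring horizons

By a change of scale, we may take the horizons to be $1$ and $1+\eta$, with $0<\eta<1$. The conflict between them occurs in the set
$$\mathcal R_\eta=\Big\{(z,s):\ s\in\Sigma,\quad \sum s_i\ge1-\eta,\quad |G^{(1)}(z,s)|\le\eta\Big\}.$$

**4.1. The earlier horizon.** In this subsection the control is minimax for horizon 1, and $F=F^{(1)}$, $G=G^{(1)}$. Fix $\delta>0$ and a compact set $\mathcal C\subset H\times\Sigma$. Call arm $i$ *inferior* in a state if $G_i<\max_jG_j-\delta$. Let $\theta(t)$ be the time spent on inferior arms in $\mathcal C$, so that
$$\dot\theta=1_{\mathcal C}(x)\sum_{i\text{ inferior}}\psi_i .$$

**LEMMA 7.** *There is a constant $C$, depending on $\mathcal C$ and $\delta$, such that for $1-\tau_0\le t\le 1$,*
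$$\mathbb E_t[\theta(1)-\theta(t)]\le C(1-t)^2\qquad\text{on }\{x(t)\in\mathcal C\}.$$

*Proof.* Put $\Theta=\theta(1)-\theta(t)$. From time $t$, form $\psi'$ by transferring the rates counted in $\dot\theta$ to a leader of the original process. Drive the new state $x'$ by the same Brownian motion. Then $\sum|\psi_i'-\psi_i|\le2\dot\theta$ and $|s'-s|\le2\Theta$, while
$$\big|b_i(s')\sqrt{\psi_i'}-b_i(s)\sqrt{\psi_i}\big|^2\le C\big(|\psi_i'-\psi_i|+|s'-s|^2\big).$$
Hence $\mathbb E_t|x'(u)-x(u)|^2\le C\,\mathbb E_t\Theta$. By Section 3.3,
$$\mathbb E_t|G(x'(u))-G(x(u))|\le C(\mathbb E_t\Theta)^{1/2}.$$
The second form of (3.2) shows that the change increases the conditional reward by at least
$$\delta\,\mathbb E_t\Theta-C(1-t)(\mathbb E_t\Theta)^{1/2}.$$
By Lemma 4, this cannot be positive. ∎

The exponent 2 matters. Moving the state a fixed distance in time $h$ requires a change of measure with entropy of order $1/h$. A bound of order $h^2$ is just strong enough to keep the proportion of inferior choices small under that change.

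**LEMMA 8.** *For every $\eta\in(0,1)$, there is a positive probability that arm 1 receives a positive amount of time while the state is in $\mathcal R_\eta$.*

*Proof.* Suppose not. Put $\varepsilon=\alpha\eta/2k$ and $\delta=\varepsilon/4$. By (3.3), we can choose the constant in
$$\Phi(z,s)=F(z,s)-\varepsilon z_1+\text{constant}$$
so that $\Phi\ge0$ on $H\times\Sigma$. Its sublevel sets there are compact. We shall construct an equivalent measure under which the expectation of $\Phi$ becomes negative.

Let $s\in\Sigma$. If arm $i$ is not inferior, (3.1) gives
$$b_i\cdot G=\sum_j\frac{s_j}{t}(G_i-G_j)\ge\frac{\alpha|G|}{k}-\delta .$$
The first coordinate of $b_i$ is at most $-\frac34$ for $i\ge2$, and at most $\frac14$ for $i=1$. Therefore
$$b_i\cdot\nabla_z\Phi\ge\varepsilon/2 \tag{4.1}$$
for every arm that is not inferior, except possibly when $i=1$ and $|G|\le\eta$. By our supposition, this exceptional case receives no time after $1-\eta$.

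By Lemma 5 and continuity of the paths, there is a number $K>0$ such that
$$E=\{s(t_0)\in\Sigma,\ \Phi(x(t_0))\le K\}$$
has positive probability for every $t_0<1$ close enough to 1. Take
$$\mathcal C=\{(z,s):s\in\Sigma,\ \Phi\le2K+2\},$$
and let $\sigma$ be the first time after $t_0$ at which $\Phi=2K+2$. The constants $C$ below may depend on $K$ and $\eta$, but not on $t_0$ or on the integer $n$ to be chosen.

Set $h_l=2^{-l}(1-t_0)$ and $t_l=1-h_l$ for $1\le l\le n$, so that $[t_{l-1},t_l]$ has length $h_l$. Define $q$ by
$$nq=8(K+1)/\varepsilon .$$
By Girsanov's theorem, there is an equivalent measure $\mathbb Q$ under which $B_i$ has drift $-(q/h_l)\sqrt{\psi_i}$ on $[t_{l-1},t_l]$. The conditional relative entropy for this interval is $q^2/2h_l$.

Put $\Theta_l=\theta(t_l)-\theta(t_{l-1})$. On $\{x(t_{l-1})\in\mathcal C\}$, Lemmas 6 and 7 give $\mathbb E_{t_{l-1}}\exp(\Theta_l/Ch_l^2)\le2$. The entropy inequality $\mathbb E^{\mathbb Q}X\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb Ee^X$, applied conditionally, now yields
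$$\mathbb E^{\mathbb Q}_{t_{l-1}}\Theta_l/h_l\le C(q^2+h_l). \tag{4.2}$$

Under $\mathbb Q$, the drift of $z$ on the $l$th interval is $-(q/h_l)\sum\psi_ib_i$. By Itô's formula and (4.1), on $E$ and before time $\sigma$, the drift of $\Phi$ is at most
$$C-\frac q{h_l}\Big(\frac\varepsilon2-C\dot\theta\Big).$$
Integrating and using (4.2), we obtain
$$\mathbb E^{\mathbb Q}\big[\Phi(x(\sigma\wedge t_n))\mid E\big]\le K-\frac{\varepsilon nq}2\,\mathbb Q(\sigma>t_n\mid E)+C(1-t_0)+Cnq(q^2+1-t_0).$$

The product $nq$ is fixed. Take $n$ so large, and $t_0$ so close to 1, that the last two terms total at most 1. The left side is then at most $K+1$, so Markov's inequality gives $\mathbb Q(\sigma\le t_n\mid E)\le\frac12$. But then the right side is at most $K+1-2(K+1)<0$, which contradicts $\Phi\ge0$. ∎

**4.2. The later horizon.** The opposite conclusion comes from a comparison of experiments in the sense of Blackwell (1953).

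**LEMMA 9.** *There is a number $\eta_0(k)>0$ with the following property. If $0<\eta\le\eta_0$ and a control is minimax for $T=1+\eta$, then almost surely arm 1 receives no time while the state is in $\mathcal R_\eta$.*

*Proof.* Now write $G=G^{(T)}$ and $\mathcal R=\mathcal R_\eta$, and suppose that $2\eta\le\tau_0$. The set $\mathcal R$ lies in the compact set (3.4). Hence the positive constants $c,C$ below depend only on $k$ and the fixed measure $\pi$. Smoothness in $T$ gives
$$|G|\le C\eta\qquad\text{on }\mathcal R. \tag{4.3}$$
If $x(t)\in\mathcal R$, the remaining time $\tau=T-t$ lies between $\eta$ and $2\eta$.

*Step 1: the value of time saved for the end.* Let $m(t)=\mathbb E_t\max_iG_i(x(T))$. By (3.2), the conditional reward of the control is at most $\tau m(t)$.

From a state in $\mathcal R$, an alternative is to use arm 2 for time $\tau/2$ and then use the resulting leader to the end. The first part produces a normal increment in $z$ with mean length at least $c\sqrt\eta$. The Hessian of $F^{(T)}$ is uniformly positive definite on (3.4). By Taylor's formula and (4.3), the new value of $|G|$ has mean at least $c\sqrt\eta-C\eta$. By (3.1), the alternative has conditional reward at least $\tau(c\sqrt\eta-C\eta)$. For small $\eta$, Lemma 4 therefore gives
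$$m(t)\ge c\sqrt\eta\qquad\text{on }\{x(t)\in\mathcal R\}. \tag{4.4}$$

*Step 2: obtaining the same information in less time.* For $s\in\Sigma$, put
$$r=\sum_{j\ge2}s_j,\qquad \kappa_j=\frac{rs_j}{s_1^2},\qquad \kappa=\sum_{j\ge2}\kappa_j=\frac{r^2}{s_1^2}\le\frac19 .$$
By (2.3), $b_1=-\sum_{j\ge2}(s_j/s_1)b_j$. The Cauchy–Schwarz inequality gives the matrix inequality
$$b_1b_1^\top\preceq\sum_{j\ge2}\kappa_jb_jb_j^\top. \tag{4.5}$$

In this proof, define $\theta$ by $\dot\theta=\frac12\psi_11_{\mathcal R}(x)$. Let $\bar\theta$ be the least non-negative constant such that, for every $t$,
$$\mathbb E_t[\theta(T)-\theta(t)]\le\bar\theta\qquad\text{almost surely on }\{x(t)\in\mathcal R\}.$$
We must show that $\bar\theta=0$. Fix $t$, work on $\{x(t)\in\mathcal R\}$, and put $\Theta=\theta(T)-\theta(t)$. Lemma 6 gives $\mathbb E_t\Theta^2\le2\bar\theta^{\,2}$.

On $[t,T]$, define new rates from the original process by
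$$\psi_1'=\psi_1-\dot\theta,\qquad \psi_j'=\psi_j+\kappa_j\dot\theta\quad(j\ge2).$$
Let $\Gamma$ and $\Gamma'$ be the matrices with columns $b_i(s)\sqrt{\psi_i}$ and $b_i(s)\sqrt{\psi_i'}$, both evaluated at the original allocation $s$. By (4.5), $\Gamma\Gamma^\top\preceq\Gamma'\Gamma'^\top$. Hence $\Gamma=\Gamma'U$, where $U=(\Gamma')^+\Gamma$ has norm at most 1 and $+$ denotes the pseudo-inverse.

Take a Brownian motion $B''$ independent of the whole original control, and set
$$dB'=U\,dB+(I-UU^\top)^{1/2}dB''.$$
Then $B'$ is a Brownian motion. Let $x'$ solve (2.4) from $x(t)$, with $\psi'$ and $B'$ in place of $\psi$ and $B$. We have $|s'-s|\le2\Theta$ and
$$z'(T)=z(T)+\zeta+\xi,$$
where
$$\zeta=\int_t^T\Gamma'(I-UU^\top)^{1/2}dB'',\qquad \xi=\int_t^T\sum_i\{b_i(s')-b_i(s)\}\sqrt{\psi_i'}\,dB_i' .$$
Given the original control, $\zeta$ is centred normal. Its covariance is $\int(\Gamma'\Gamma'^\top-\Gamma\Gamma^\top)\,du$, which has trace at most $C\Theta$. Thus
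$$\mathbb E_t\big(|\zeta|^4+|\xi|^2+|s'(T)-s(T)|^2\big)\le C\bar\theta^{\,2}. \tag{4.6}$$

Since $\frac12\le\sum\psi_i'\le1$, the process $x'$ becomes a control when time is measured by $\sum s_i'$. We continue to index it by the original time. When the original control reaches $T$, the new one still has
$$\lambda=\int_t^T(1-\kappa)\,d\theta$$
units of time in hand. It spends them on a leader $i^*$ of the original final state $x(T)$.

*Step 3: comparison of rewards.* By optional stopping, the conditional reward of the new control is $\mathbb E_t[G(x'(T))\cdot w]$, where
$$w=s'(T)-s(t)+\lambda e_{i^*}.$$
The vector $w$ is determined by the original control, and $|w|\le2\eta$. Expand $G(x'(T))$ about $x(T)$. The term linear in $\zeta$ contributes nothing to the expectation. The remainder is at most $|\zeta|^2+|\xi|+|s'(T)-s(T)|$ times a factor with bounded conditional second moment. By (4.6),
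$$\mathbb E_t[G(x'(T))\cdot w]\ge\mathbb E_t[G(x(T))\cdot w]-C\eta\bar\theta .$$

Moreover,
$$w-\{s(T)-s(t)\}=\int_t^T\Big\{(1-\kappa)e_{i^*}-e_1+\sum_{j\ge2}\kappa_je_j\Big\}d\theta(u).$$
Take the inner product with $G(x(T))$ and condition at time $u$ inside the integral. By (4.3) and (4.4), for small $\eta$ the expectation is at least
$$\mathbb E_t\int_t^T\Big\{\tfrac89m(u)-2|G(x(u))|\Big\}d\theta(u)\ \ge\ c\sqrt\eta\;\mathbb E_t\Theta .$$

Lemma 4 now gives $c\sqrt\eta\,\mathbb E_t\Theta\le C\eta\bar\theta$. By the definition of $\bar\theta$, it follows that $c\bar\theta\le C\sqrt\eta\,\bar\theta$. So $\bar\theta=0$ when $\eta$ is small enough. Finally,
$$\mathbb E\,\theta(T)^2=2\,\mathbb E\int_0^T\mathbb E_u[\theta(T)-\theta(u)]\,d\theta(u)=0. \qquad ∎$$

*Proof of Theorem 3.* Suppose that a procedure is minimax for both $1$ and $1+\eta$, where $0<\eta\le\eta_0$. By Section 2.2 it may be taken shift-invariant. Lemma 2 then gives a control that is minimax for both horizons, and Lemmas 8 and 9 contradict one another. The theorem holds with $\rho_k=1+\eta_0$. ∎

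## 5. Bernoulli trials

**5.1. From rules to procedures.** Lower bounds need only probabilities near $\frac12$.

**LEMMA 10.** *Given rules $\Delta_n$ and integers $N_n\to\infty$, there are a procedure $P$ and a subsequence along which*
$$\frac2{\sqrt{N_n}}\,L_{\Delta_n}\Big(\tfrac12\mathbf 1+\frac{\mu}{2\sqrt{N_n}},\,T_n\Big)\to\mathscr L_P(\mu,t)$$
*for every $\mu\in\mathbb R^k$, whenever $T_n/N_n\to t<\infty$.*

*Proof.* Write $N=N_n$, and run $\Delta_n$ with every $p_i=\frac12$. If treatment $i$ has given $r_i$ successes in $n_i$ of the first $Nt$ trials, set
$$y_i(t)=(2r_i-n_i)/\sqrt N,\qquad s_i(t)=n_i/N,$$
and interpolate linearly. The fourth-moment bound for martingale increments makes these processes tight. Let $P$ be a limit point.

For the probabilities in the statement, each trial multiplies the likelihood ratio by $1\pm\mu_i/\sqrt N$. On bounded time intervals, this ratio is a martingale bounded in $L^2$, and it equals $\Lambda_\mu(t)\exp\{O(N^{-1/2})\}$. Uniform integrability shows that $P$ is a procedure and that the losses converge. ∎

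**5.2. From procedures to rules.** Upper bounds must be uniform over $[0,1]^k$. A short elimination stage, of the kind introduced by Paulson (1964), reduces the problem to treatments with nearly equal probabilities.

**LEMMA 11.** *Suppose that $\mathscr L_P(\mu,t)\le v\sqrt t$ for all $\mu$ and all $t$ in a set $J\subset[0,1]$. Then there are rules $\Delta_N$ such that*
$$M_{\Delta_N}(T)\le\tfrac12v\sqrt T+o(\sqrt N)$$
*as $N\to\infty$, uniformly for $T/N\in J$.*

*Proof.* Fix $\varepsilon>0$. For a small constant $a>0$, put $D=\lceil a\sqrt N\rceil$ and $n=\lceil a^3N\rceil$. The first stage consists of $n$ rounds, in each of which every surviving treatment is tried once. After each round, discard any treatment that is at least $D$ successes behind another used in that round.

Regard the outcomes for this stage as read from infinite tables drawn in advance. For $g=p_i-p_j>0$, let $E_{ij}$ be the event that, in the tables, $j$ gets $D$ ahead of $i$ within $n$ rounds. Hoeffding's exponential supermartingale gives
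$$\mathbb P(E_{ij})\le\min(e^{-4gD},e^{-D^2/n})\le e^{-2gD}e^{-D^2/2n}.$$
Follow the chain of eliminations that begins at a best treatment. This shows that the best survivor falls short of $\max p_i$ by at most
$$X=\sum_{p_i>p_j}(p_i-p_j)1_{E_{ij}},\qquad\text{where}\quad \mathbb EX\le k^2D^{-1}e^{-D^2/2n}.$$
We allow a loss of $N\,\mathbb EX$ for this shortfall and measure all other losses against the best survivor.

By Wald's identity, the expected number of rounds until $i$ leads $j$ by $D$ is $D/(p_i-p_j)$ when $p_i>p_j$. Summing over pairs, the first stage costs at most $k^2D$. For small enough $a$ and all large $N$,
$$N\,\mathbb EX+k^2D\le\varepsilon\sqrt N .$$

Let $\hat p$ be the observed proportion of successes for one of the survivors. Let $\xi$ be $D/n$ plus the largest absolute error among the $k$ sample proportions after $n$ rounds of the tables. Every survivor has $|p_i-\hat p|\le\xi$. For fixed $a$, the expectation of $N\xi^2$ is bounded uniformly in $p$ and $N$. We can therefore choose $K$ so that
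$$2N\,\mathbb E\big[\xi\,1\{\sqrt N\xi>K\}\big]\le\varepsilon\sqrt N .$$
This bounds all subsequent loss on the event $\sqrt N\xi>K$.

For the second stage, list the survivors as $k$ arms, with repetitions if necessary. Put $\sigma=\frac12+\varepsilon$ and $\mu_i=\sqrt N(p_i-\hat p)/\sigma$. We may now suppose that $|\mu_i|\le2K$. By Lemma 1, there is an elementary procedure $P'$, with some period $h$, such that $\mathscr L_{P'}\le\mathscr L_P+\varepsilon$ for these drifts and all $t\le1$.

Whenever $P'$ selects arm $i$, make $m=\lceil hN\rceil$ fresh trials of it. If they give $R$ successes, supply $P'$ with the increment
$$\sigma^{-1}\big\{(R-m\hat p)/\sqrt N+\zeta\big\},$$
where $\zeta$ is an independent centred normal variable with variance $h\{\sigma^2-\hat p(1-\hat p)\}$.

Given the first stage, the total variation distance between this increment and $N(\mu_ih,h)$ tends to zero uniformly. Indeed, along any sequence for which $\hat p$ and $\mu_i$ converge, the binomial term has a normal limit, possibly degenerate. Adding a normal variable with variance at least $h\varepsilon$ turns weak convergence into convergence in total variation.

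The number of periods is bounded. Hence the first $T$ trials of the second stage cost at most $\sigma\sqrt N\{\mathscr L_{P'}(\mu,T/N)+o(1)\}$, uniformly for $T\le N$. Adding the contributions and letting $\varepsilon$ decrease slowly with $N$ proves the lemma. ∎

**5.3. Proofs of Theorems 1 and 2.**

*Theorem 2(a).* Apply Lemma 10 to nearly minimax rules along a sequence of horizons that realises the lower limit. This gives $\liminf M(T)/\sqrt T\ge\frac12V_k$. Lemma 11 with $J=\{1\}$ gives the matching upper bound.

*Theorem 1.* If the assertion fails for some $\rho\in(1,\rho_k]$, there are horizons $N_n\to\infty$ and rules $\Delta_n$ for which both ratios tend to 1. By part (a), the procedure supplied by Lemma 10 is minimax for both $1$ and $\rho$. This contradicts Theorem 3.

*Theorem 2(c).* If $V_k^I=V_k$, then (2.1) provides a procedure that is minimax for all horizons, contrary to Theorem 3.

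For the upper bound, we use a randomised form of the familiar doubling device. Let $u$ be uniform on $[0,1]$. At each time $5^{j+u}$, $j\in\mathbb Z$, start afresh with a procedure that is minimax for the horizon $4\cdot5^{j+u}$. The loss up to time $T$ is at most
$$2V_k\int_{-\infty}^{\log_5T}5^{x/2}dx=\frac{4V_k}{\log5}\sqrt T .$$
Now apply (2.1).

*Theorem 2(b).* If $\limsup M_\Delta(T)/\sqrt T=c$, Lemma 10 gives a procedure with $\mathscr L_P(\mu,t)\le2c\sqrt t$ for all $\mu$ and $t$. By (2.1), $c\ge\mathscr M^I(1)$.

Conversely, Lemma 11 gives rules $\Delta_N$ and numbers $\varepsilon_N\downarrow0$ such that
$$M_{\Delta_N}(T)\le\mathscr M^I(1)\sqrt T+\varepsilon_N\sqrt N\qquad(T\le N).$$
Choose $\varphi$ with $\varphi(0)=0$ and with derivative $\varphi'\ge1$ increasing to infinity so slowly that $\varepsilon_{\lceil e^x\rceil}e^{\varphi'(x)/2}\to0$. With $u$ uniform on $[0,1]$, put $T_{-1}=0$ and $T_j=\lceil e^{\varphi(j+u)}\rceil$ for $j\ge0$. Run $\Delta_{T_j}$ afresh on trials $T_{j-1}+1,\dots,T_j$.

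If $T_{j-1}<T\le T_j$ and $j\ge1$, then $T_j\le2e^{\varphi'(j+u)}T$. The current block therefore costs at most $\{\mathscr M^I(1)+o(1)\}\sqrt T$, uniformly in $u$. After averaging over $u$, the completed blocks cost at most
$$C\int_0^{\varphi^{-1}(\log T)}e^{\varphi(x)/2}dx=o(\sqrt T),$$
because $\varphi'\to\infty$. This rule attains the infimum.

*Theorem 2(d).* If the assertion fails, there are $N_n\to\infty$ and rules $\Delta_n$ for which the sets
$$U_n=\big\{t\in(0,1]:M_{\Delta_n}(\lceil N_nt\rceil)\le(1+1/n)M(\lceil N_nt\rceil)\big\}$$
have Lebesgue measure at least $\varepsilon$. Pass to the subsequence in Lemma 10. The points that belong to infinitely many of these sets form a set of measure at least $\varepsilon$, and the limiting procedure is minimax for each of them. But Theorem 3 allows only countably many minimax horizons. ∎

## 6. General remarks

Theorems 1 and 2 also hold when the rewards may have arbitrary distributions on $[0,1]$. Bernoulli rewards are a special case. In the other direction, a reward $X$ can be replaced by a success with probability $X$, which leaves the means unchanged.

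The proof locates the cost in inequality (4.5): an arm that has had most of the observations yields less information per unit time than the others. When information does not depend on the allocation, the cost can disappear. For example, if $k=2$ and it is known that $p_1+p_2=1$, the rule of Feldman (1962) is minimax for every horizon; see Section 3.1 of Bather (1985).

Three questions remain open here. First, Theorem 3 excludes nearby pairs of horizons, so the minimax horizons of any procedure are geometrically separated, but it does not exclude two distant ones. Second, the argument does not show that $\mathscr M^I(1)/\mathscr M(1)$ stays away from 1 as $k\to\infty$. Third, it gives no numerical value for the gap. For two arms, Kolnogorov's computations put $\mathscr M(1)$ near $0.32$, and Bather's simulations gave about $0.36$ for his empirical rule. These figures suggest a ratio no larger than about $1.13$ in that case, well below the bound proved in Theorem 2(c).

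## References

[1] K. Adusumilli (2025), *Risk and optimal policies in bandit experiments*, Econometrica **93**; arXiv:2112.06363.

[2] J.-Y. Audibert and S. Bubeck (2009), *Minimax policies for adversarial and stochastic bandits*, Proc. 22nd Conference on Learning Theory.

[3] J. A. Bather (1981), *Randomised allocation of treatments in sequential experiments*, J. Roy. Statist. Soc. Ser. B **43**, 265–292.

[4] J. A. Bather (1985), *Some problems in sequential analysis*, in Sequential Methods in Statistics, Banach Center Publications **16**, PWN, Warsaw.

[5] D. Blackwell (1953), *Equivalent comparisons of experiments*, Ann. Math. Statist. **24**, 265–272.

[6] R. Degenne and V. Perchet (2016), *Anytime optimal algorithms in stochastic multi-armed bandits*, Proc. 33rd International Conference on Machine Learning.

[7] J. Fabius and W. R. van Zwet (1970), *Some remarks on the two-armed bandit*, Ann. Math. Statist. **41**, 1906–1916.

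[8] D. Feldman (1962), *Contributions to the two-armed bandit problem*, Ann. Math. Statist. **33**, 847–856.

[9] N. J. A. Harvey, C. Liaw, E. Perkins and S. Randhawa (2020), *Optimal anytime regret with two experts*, arXiv:2002.08994.

[10] T. Jeulin and M. Yor (1990), *Filtration des ponts browniens et équations différentielles stochastiques linéaires*, Séminaire de Probabilités XXIV, Springer.

[11] R. Z. Khas'minskii (1959), *On positive solutions of the equation $\mathfrak Au+Vu=0$*, Theory Probab. Appl. **4**, 309–318.

[12] A. V. Kolnogorov (2018), *Gaussian two-armed bandit and optimization of batch data processing*, Probl. Peredachi Inf. **54**(1), 93–111.

[13] A. V. Kolnogorov (2020), *Gaussian two-armed bandit: limiting description*, Probl. Peredachi Inf. **56**(3), 86–111.

[14] X. Kuang and S. Wager (2024), *Weak signal asymptotics for sequentially randomized experiments*, Management Sci. **70**.

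[15] H. J. Kushner and P. Dupuis (2001), *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer.

[16] T. L. Lai and H. Robbins (1985), *Asymptotically efficient adaptive allocation rules*, Adv. in Appl. Math. **6**, 4–22.

[17] H. Luo and R. E. Schapire (2014), *Towards minimax online learning with unknown time horizon*, Proc. 31st International Conference on Machine Learning.

[18] E. Paulson (1964), *A sequential procedure for selecting the population with the largest mean from k normal populations*, Ann. Math. Statist. **35**, 174–180.

[19] A. Salomon and J.-Y. Audibert (2011), *Robustness of anytime bandit policies*, arXiv:1107.4506.

[20] W. Vogel (1960), *An asymptotic minimax theorem for the two-armed bandit problem*, Ann. Math. Statist. **31**, 444–451.
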